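\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newcommand{\nor}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\hh}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\la}{\lambda}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\eps}{\epsilon}
\newcommand{\se}{\sigma_\epsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Minimax rates for learning convolution operators on Abelian groups}
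\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately a convolution operator on a compact or locally compact
Abelian group can be learned from outputs corrupted by square integrable noise.
For every distribution of bounded inputs and every sample size, we determine the
minimax error up to constants. It is governed by the extent to which different
frequencies are excited by the same inputs. The resulting complexity measure is at
most twice the effective dimension used in earlier bounds, and it can stay bounded
while the latter diverges. For inputs localized in space, the known nonparametric
prediction rate improves to $1/n$. The optimal rates are attained by a weighted
average of phase-aligned outputs, whereas penalized least squares can miss them by
a power of $n$, whatever the penalty.
\end{abstract}
\maketitle

\section{Introduction}
Many problems in signal processing and scientific computing require a map between
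function spaces to be inferred from finitely many examples. Often the map is linear
and commutes with the translations of an Abelian group $G$. The examples then take
the form
\begin{equation}\label{model}
Y_i=X_i*w_*+\eps_i,\qquad i=1,\dots,n,
\end{equation}
with random inputs $X_i\in L^1(G)$, noise $\eps_i\in L^2(G)$ and an unknown
convolution kernel $w_*$.

For compact $G$, this model was analyzed by Magnani, De Vito, Hennig and Rosasco
\cite{MDHR}. Their main result \cite[Thm.~4.1]{MDHR} assumes a source condition of
order $r\in[0,1/2]$ on $w_*$, and decay of order $b\ge1$ for the eigenvalues of a
covariance operator $\Sigma$. It shows that ridge regression has excess error and
squared estimation error of order at most
\begin{equation}\label{old}
n^{-\frac{2r+1}{2r+1+1/b}}\qquad\text{and}\qquad n^{-\frac{2r}{2r+1+1/b}},
\end{equation}
respectively, with an extra factor $\ln^2n$ if $(r,b)=(0,\infty)$. No lower bound is
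given there. In this paper we find the optimal rate for each input distribution, and
we show that it can be much faster than \eqref{old}. We first place the question
among earlier results.

\subsection{Related work}
The closest study is \cite{MDHR}, whose model, notation and examples we adopt. Three
other lines of work are relevant.\\
\textbf{Operator learning.} The exponents in \eqref{old} are those of kernel ridge
regression \cite{CDV}. Rates determined by eigenvalue decay are also known for
diagonal operators \cite{dHKNS} and for kernels in operators \cite{ZWL,WLY}. The
lower bounds in \cite{dHKNS,ZWL} concern noise of white type, which does not take
values in $L^2$, so they do not apply to \eqref{model}. For bounded operator-valued
kernels, stochastic gradient descent attains \eqref{old} with $b=1$ in expectation,
without compactness assumptions \cite{YS}. For kernels that are scalar multiples of
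the identity, Hilbert space valued noise is known to give rates independent of the
output dimension \cite{LMMG}. Minimax bounds for other classes of operators are
given in \cite{AMP,CSA}.\\
\textbf{Minimax theory for a given design.} The minimax risk of linear regression
under an arbitrary random design is characterized in \cite{Mou,PWX}. There the noise
covariance is dominated by a fixed matrix, and least squares or a generalized ridge
estimator is optimal. In \eqref{model} only the trace of the conditional covariance
is bounded, and this changes both the risk and the optimal estimator. For a fixed
finite-dimensional design and a convex set of noise covariances, Juditsky and
Nemirovski \cite{JN} construct, by semidefinite programming, linear estimators that
are optimal up to logarithmic factors. Theorem~\ref{minimax} is in the same spirit.
It is specific to convolutions, but it treats random designs in infinite dimension,
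gives an explicit formula and loses no logarithm. Suboptimality of least squares due
to the interaction of residuals and leverage scores was shown in \cite{VZ} for
misspecified scalar regression.\\
\textbf{Functional regression and signal processing.} In the Fourier domain,
\eqref{model} is a functional concurrent model, for which ridge estimators are
studied in \cite{MCH}. Weighting observations by the phase of the regressor alone is
an old device, known as equal-gain combining \cite{Bre} or as the Cauchy estimator
\cite{SS}. What we add to it is a choice of sample weights that makes it minimax.

\subsection{Contribution}
Our main result, Theorem~\ref{minimax}, gives matching upper and lower bounds for
every input distribution, every $n$, and general translation invariant Hilbert norms
for both the prior and the error. It shows that the effective dimension must be
replaced by a quantity $\DD(\la)$ that is not a function of $\Sigma$. Accordingly,
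$1/b$ in \eqref{old} is replaced by the growth exponent $\gamma\in[0,1/b]$ of $\DD$.
The theorem also covers non-compact groups, a case left open in \cite{MDHR}.
Theorem~\ref{plugin} shows that, under the assumptions of \cite{MDHR} and for any
$r>0$, the optimal rate is attained without knowledge of the input distribution.

We also revisit ridge regression. Theorem~\ref{ridge} implies
\cite[Thm.~4.1]{MDHR}, removes its logarithm and its trace assumption, and gives
excess error $O(1/n)$ when the inputs are localized in space or the noise is
independent of the inputs. Theorem~\ref{ls} shows that in general a different
estimator is needed. To our knowledge, these results are new.

\subsection*{Plan of the paper}
Section~\ref{sec:back} fixes the harmonic analysis conventions.
Section~\ref{sec:model} describes the model and the estimators.
Section~\ref{sec:main} states the results and applies them to localized inputs, and
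Section~\ref{sec:end} lists some open questions. All proofs are in
Appendix~\ref{app}.

\subsection*{Notation}
For $z\in\mathbb C$ we set $\sgn z=z/\abs z$, with $\sgn0=0$. We use the conventions
$0^0=1$, $1/0=\infty$ and $\inf\emptyset=\infty$. The symbols $\lesssim$ and
$\simeq$ hide constants that do not depend on $n$, $\la$ or the frequency.

\section{Background on Harmonic Analysis}\label{sec:back}
Throughout, $G$ is an Abelian group that is either compact, or locally compact and
second countable. Its dual group is $\wh G$, and $L^p$ is the complex space $L^p(G)$.
The Fourier transform of $x$ is written $\F x$ or $\wh x$, and the Haar measures are
normalized so that $\F:L^2\to L^2(\wh G)$ is unitary. If $x\in L^1$, then $\wh x$ is
continuous, vanishes at infinity and is bounded by $\nor x_1$. If moreover
$w\in L^2$, then $\F(x*w)=\wh x\,\wh w$. See \cite{Rud} for these facts.

When $G$ is compact we give it mass one, so that integrals over the discrete group
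$\wh G$ are sums and all continuity assumptions below are void. On the torus $\R/\Z$
we write $e_\ell(t)=e^{2\pi i\ell t}$, $\ell\in\Z$. Random variables are strongly
measurable. In the compact case they therefore involve only countably many
frequencies, so Fubini's theorem applies in both cases.

\section{Learning convolution operators with weighted estimators}\label{sec:model}
In this section we recall the setting of \cite{MDHR} and define the estimators.

\subsection{Statistical model}
The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, where $Y=X*w_*+\eps$ and
$w_*\in L^2$. The input has law $\mu$ on $L^1$, and $\nor X_1\le D_X$ almost surely.
The noise takes values in $L^2$ and, for some $M_\eps,\se>0$,
\begin{equation}\label{noise}
\E[\eps\mid X]=0,\qquad
\E[\nor\eps_2^m\mid X]\le\frac{m!}{2}M_\eps^{m-2}\se^2\quad(m=2,3,\dots).
\end{equation}
In particular, the law of the noise may depend on the input.

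\begin{exa}[Frequency localization]\label{freq}
On the torus, $X=e_\ell$ with probability $p_\ell$.
\end{exa}
\begin{exa}[Space localization]\label{space}
On any $G$, $X$ is a random translate of a fixed pulse $\phi\in L^1$, so that
$\abs{\wh X}=\abs{\wh\phi}$. The pulse considered in \cite{MDHR} is
$\phi=(2a)^{-1}\mathbf 1_{[-a,a]}$ on the torus.
\end{exa}

\subsection{Translation invariant priors and error norms}
Let $\wh K:\wh G\to[0,D_K^2]$ be continuous. The hypothesis space $\hh$ consists of
the $w\in L^2$ with $\nor w_\hh^2=\int\abs{\wh w}^2/\wh K<\infty$, where $\wh w$ must
vanish a.e.\ on $\{\wh K=0\}$. Set
\[
Z_\xi=\wh K_\xi^{1/2}\wh X_\xi,\qquad \sigma_\xi=\E\abs{Z_\xi}^2,\qquad
\kappa=D_XD_K,
\]
so that $\abs{Z_\xi}\le\kappa$ and $\xi\mapsto\sigma_\xi$ is continuous. The operator
$\Sigma$ on $\hh$ is the Fourier multiplier with symbol $\sigma$. We measure the
error of $w$ by $\nor{\Sigma^s(w-w_*)}_\hh^2$, with $s\in[0,1/2]$. For $s=1/2$ this is
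the excess error $\E\nor{X*(w-w_*)}_2^2$. The source condition of order $r\ge0$ is
\begin{equation}\label{source}
w_*=\Sigma^rv,\qquad\nor v_\hh\le R.
\end{equation}
This is the form used in the proofs of \cite{MDHR}. A component of $w_*$ in
$\ker\Sigma$ would affect neither the data nor the excess error.

More general priors and norms require no extra work. Let $\rho\ge0$ be a bounded
continuous function on $\wh G$. Let $q\ge0$ be measurable and continuous on
$\{\rho>0\}$, with $q\rho$ bounded. Define
\[
\mathcal W_\rho=\Big\{w\in L^2:\int\abs{\wh w}^2/\rho^2\le1\Big\},\qquad
\nor w_{(q)}^2=\int q^2\abs{\wh w}^2 .
\]
The choice $q=1$ gives the norm of $x\mapsto x*w$ as an operator from $L^1$ to $L^2$.
Condition \eqref{source} and the norm $\nor{\Sigma^s\cdot}_\hh$ correspond to
\begin{equation}\label{special}
\rho=R\wh K^{1/2}\sigma^r,\qquad q=\wh K^{-1/2}\sigma^s\,\mathbf 1_{\{\wh K>0\}}.
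\end{equation}

\subsection{Ridge regression and phase alignment}
Let $\wt\sigma_\xi=\frac1n\sum_i\abs{Z_{i,\xi}}^2$. The ridge estimator $w_n^\la$
minimizes $\frac1n\sum_i\nor{X_i*w-Y_i}_2^2+\la\nor w_\hh^2$. Minimizing at each
frequency gives
\begin{equation}\label{rr}
(\F w_n^\la)_\xi=\frac{\wh K_\xi^{1/2}}{\wt\sigma_\xi+\la}\cdot
\frac1n\sum_{i=1}^n\overline{Z_{i,\xi}}\,\wh Y_{i,\xi}.
\end{equation}
We shall keep the phase of the factor $\overline{Z_{i,\xi}}$ and replace its modulus
by a weight $g(X_i)$ common to all frequencies. The cost of estimating a set
$\Lambda\subset\{q>0\}$ of frequencies in this way is
\begin{equation}\label{cost}
\CC_q(\Lambda)=\inf\big\{\E g(X)^2:\ g\ge0,\ \
\E[g(X)\abs{\wh X_\xi}]\ge q_\xi\text{ for all }\xi\in\Lambda\big\}.
\end{equation}
Balancing this cost against the bias leads to
\begin{equation}\label{delta}
\Lambda(\delta)=\{\xi:q_\xi\rho_\xi>\delta\},\qquad
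\delta_n=\inf\big\{\delta>0:\ \se^2\,\CC_q(\Lambda(\delta))\le n\delta^2\big\}.
\end{equation}
Note that $\delta_n\le\sup q\rho<\infty$. By Lemma~\ref{dual}, problem \eqref{cost}
for $\Lambda(\delta_n)$ has a unique minimizer $g$. We define $w_n^\mu$ by
\begin{equation}\label{oracle}
(\F w_n^\mu)_\xi=
\frac{\frac1n\sum_ig(X_i)\,\overline{\sgn\wh X_{i,\xi}}\;\wh Y_{i,\xi}}
{\E[g(X)\abs{\wh X_\xi}]}\quad\text{if }\xi\in\Lambda(\delta_n),
\end{equation}
and $(\F w_n^\mu)_\xi=0$ otherwise.

In the case \eqref{special} with $r+s>0$, we have $\delta_n=R\la_n^{r+s}$, where
\begin{align}
\DD_s(\la)&=\inf\big\{\E g(X)^2:\ g\ge0,\ \
\E[g(X)\abs{Z_\xi}]\ge\sigma_\xi^s\text{ whenever }\sigma_\xi>\la\big\},\label{Ds}\\
\la_n&=\inf\big\{\la>0:\ \se^2\,\DD_s(\la)\le nR^2\la^{2(r+s)}\big\}.\label{lan}
\end{align}
We call $\DD=\DD_{1/2}$ the \emph{excitation dimension}. By Lemma~\ref{dual},
\[
\frac1{\DD(\la)}=\inf_\nu\sum_{\xi,\xi'}\nu_\xi\nu_{\xi'}
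\frac{\E\abs{\wh X_\xi\wh X_{\xi'}}}
{(\E\abs{\wh X_\xi}^2\,\E\abs{\wh X_{\xi'}}^2)^{1/2}},
\]
where $\nu$ runs over the finitely supported probability vectors on $\{\sigma>\la\}$.
Thus $\DD(\la)$ equals the number of these frequencies if no input excites two of
them, and it equals $1$ if their amplitudes are proportional.

If $\mu$ is unknown and $G$ is compact, we use the empirical law of $X_1,\dots,X_n$
in \eqref{Ds} and \eqref{lan}. In particular $\sigma$ becomes $\wt\sigma$. This
defines $\wt\DD_s$, a level $\wt\la$, the set $\wt\Lambda=\{\wt\sigma>\wt\la\}$, and
the weights $\wt g_1,\dots,\wt g_n$ attaining $\wt\DD_s(\wt\la)$. The resulting
estimator $\wt w_n$ is given by
\begin{equation}\label{emp}
(\F\wt w_n)_\xi=\frac{\sum_i\wt g_i\,\overline{\sgn\wh X_{i,\xi}}\;\wh Y_{i,\xi}}
{\sum_i\wt g_i\abs{\wh X_{i,\xi}}}\quad\text{if }\xi\in\wt\Lambda,
\end{equation}
and $(\F\wt w_n)_\xi=0$ otherwise. Since $\wt\sigma$ vanishes at infinity, $\wt w_n$
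is computed by solving finitely many quadratic programs in $n$ variables. Its only
parameters are $r$, $s$ and $\se/R$.

\section{Minimax analysis of the learning error}\label{sec:main}
We first state the general bounds, and then evaluate them on the examples. An
estimator is any measurable function of the sample with values in $L^2$.

\subsection{Main results}
The first theorem identifies $\delta_n$ as the minimax error.

\begin{thm}\label{minimax}
Fix $\mu,\rho,q,\se$ as above and $n\ge1$, and set $B=D_X\sup\rho$.
\begin{enumerate}
\item[(a)] For every $w_*\in\mathcal W_\rho$ and every noise with $\E[\eps\mid X]=0$
and $\E[\nor\eps_2^2\mid X]\le\se^2$,
\[
\E\nor{w_n^\mu-w_*}_{(q)}^2\le\big(2+B^2/\se^2\big)\,\delta_n^2 .
\]
\item[(b)] There is a conditionally Gaussian noise, satisfying \eqref{noise} with
$M_\eps=\se$, under which every estimator $w_n$, even one depending on $\mu$,
satisfies
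\[
\sup_{w_*\in\mathcal W_\rho}\E\nor{w_n-w_*}_{(q)}^2\ge\frac{\delta_n^2}{17},\qquad
\sup_{w_*\in\mathcal W_\rho}
\PP\Big[\nor{w_n-w_*}_{(q)}\ge\frac{\delta_n}6\Big]\ge\frac17 .
\]
\end{enumerate}
\end{thm}

Next we show that $\mu$ need not be known. The assumption $\Tr\Sigma<\infty$ is the
weakest case, $b=1$, of the decay condition in \cite{MDHR}.

\begin{thm}\label{plugin}
Let $G$ be compact and $\Tr\Sigma<\infty$. Assume \eqref{noise} and \eqref{source},
and let $s\in[0,1/2]$ with $r+s>0$. Set $\vartheta=\se^2/(R^2\kappa^{4r+2})$. If
$\tau\ge1$, $n\ge\vartheta$ and
\begin{equation}\label{n0}
A_n:=(\vartheta n^r)^{\frac1{r+1}}\ge8\big(\tau+\ln(1+n\kappa^{-2}\Tr\Sigma)\big),
\end{equation}
then, with probability at least $1-3e^{-\tau}$,
\[
\nor{\Sigma^s(\wt w_n-w_*)}_\hh\le28\cdot8^r
\Big(\sqrt\tau+\frac{M_\eps}{\se}\tau\Big)\,\delta_n,\qquad\delta_n=R\la_n^{r+s}.
\]
\end{thm}

For every $r>0$, condition \eqref{n0} holds for all large $n$. The parameters $R$ and
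$\se$ may be any valid upper bounds, since by \eqref{delta} multiplying one of them
by $c\ge1$ multiplies $\delta_n$ by at most $c$. In particular, for $r=0$ and large
$n$ one can enforce \eqref{n0} by enlarging $\se$, at the price of a factor of order
$\tau+\ln n$ in $\delta_n^2$.

To compare these bounds with \eqref{old}, define
\[
\LL(\la)=\E\sup_{\xi}\frac{\abs{Z_\xi}^2}{\sigma_\xi+\la}
\qquad\text{and, for compact }G,\qquad
\mathcal N(\la)=\sum_\xi\frac{\sigma_\xi}{\sigma_\xi+\la}.
\]
The second quantity is the effective dimension. The decay condition of \cite{MDHR}
implies $\mathcal N(\la)\lesssim\la^{-1/b}$, which is how it enters their proof.

\begin{prop}\label{rates}
Let $\Sigma\ne0$, $s\in[0,1/2]$ and $0<\la<\sup\sigma$. Then
\begin{equation}\label{chain}
1\le\DD(\la)\le2\LL(\la)\le\frac{2\kappa^2}\la,\qquad
\DD(\la)\le\sup_{\sigma_\xi>\la}\frac{\E\abs{\wh X_\xi}^2}{(\E\abs{\wh X_\xi})^2},
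\qquad\DD_s(\la)\le\la^{2s-1}\DD(\la),
\end{equation}
and $\LL(\la)\le\mathcal N(\la)$ if $G$ is compact. In the case \eqref{special} with
$r+s>0$, if $\DD(\la)\lesssim\la^{-\gamma}$ for some $\gamma\ge0$, then
\begin{equation}\label{new}
\delta_n^2\lesssim n^{-\frac{2(r+s)}{2r+1+\gamma}} .
\end{equation}
For $s=1/2$, the order \eqref{new} is exact if $\DD(\la)\simeq\la^{-\gamma}$ as
$\la\to0$, and $\delta_n^2=O(1/n)$ if and only if $\DD$ is bounded.
\end{prop}

Under the assumptions of \cite{MDHR} one may always take $\gamma=1/b$, which gives
back \eqref{old}. The examples below show that often one may take $\gamma=0$. The
intermediate quantity $\LL$ controls ridge regression.

\begin{thm}\label{ridge}
Assume \eqref{noise} and \eqref{source}, and let $s\in[0,1/2]$ with $r+s\le1$. For
all $n\ge1$, $\tau\ge1$ and $\la\ge8\kappa^2\tau/n$, with probability at least
$1-3e^{-\tau}$,
\[
\nor{\Sigma^s(w_n^\la-w_*)}_\hh\le4R\la^{r+s}
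+\la^{s-\frac12}\big(5\se\sqrt{\LL(\la)}+2M_\eps\big)\sqrt{\frac\tau n}.
\]
If $\eps$ is independent of $X$, the same holds with $1$ in place of $\LL(\la)$.
\end{thm}

Since $\LL\le\mathcal N$, this implies \cite[Thm.~4.1]{MDHR}. For $(r,b)=(0,\infty)$,
the choice $\la=8\kappa^2\tau/n$ removes the factor $\ln^2n$. With the same choice,
in Example~\ref{space} (where $\LL\le1$) or for any inputs with independent noise,
every $w_*\in\hh$ satisfies
\begin{equation}\label{param}
\nor{\Sigma^{1/2}(w_n^\la-w_*)}_\hh^2\le
\big(12\kappa\nor{w_*}_\hh+5\se+2M_\eps\big)^2\,\frac\tau n
\end{equation}
with probability at least $1-3e^{-\tau}$. The quantity $\LL$ already occurs in an
intermediate line of the noise estimate of \cite{MDHR}, where it is bounded by
$\mathcal N$. We retain it, and we avoid concentration in operator norm, which is the
origin of the logarithm and of the trace assumption.

The last result shows that in general $\LL$ cannot be replaced by $\DD$ in
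Theorem~\ref{ridge}. We say that an estimator is of \emph{least squares type} if it
is a function of the inputs and of $S=\sum_i\overline{\wh X_i}\,\wh Y_i$. Up to an
additive constant, the empirical square loss depends on the outputs only through $S$.
The class therefore contains penalized least squares with any penalty chosen from the
inputs, all spectral filters, and gradient descent with a preassigned stopping time.

\begin{thm}\label{ls}
Let $G=\R/\Z$, $\wh K=1$, $1<b<\infty$, and $p_\ell=\ell^{-b}/\zeta(b)$ for
$\ell\ge1$. Let $X=f:=\sum_{\ell\ge1}\sqrt{p_\ell}\,e_\ell$ with probability $1/2$,
and $X=e_\ell$ with probability $p_\ell/2$. Then $\sigma_\ell=p_\ell$ for $\ell\ge1$
and $\DD\le2$, so that \eqref{new} holds with $\gamma=0$.

However, there is a noise satisfying \eqref{noise} with $M_\eps=\se$ for which the
following holds. Given $r\ge0$, $s\in[0,1/2]$ and $R>0$, there is $c>0$ such that,
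for all large $n$ and every estimator $w_n$ of least squares type,
\[
\sup_{w_*\text{ as in \eqref{source}}}\PP\Big[\nor{\Sigma^s(w_n-w_*)}_\hh^2\ge
c\,n^{-\frac{2(r+s)}{2r+1+1/b}}\Big]\ge\frac1{15}.
\]
\end{thm}

\subsection{Optimal rates and space/frequency localization}
In Example~\ref{freq} the constraints in \eqref{cost} read
$g(e_\ell)p_\ell\ge q_\ell$. Hence
\begin{equation}\label{freqcost}
\CC_q(\Lambda)=\sum_{\ell\in\Lambda}q_\ell^2/p_\ell,\qquad
\DD(\la)=\#\{\ell:\sigma_\ell>\la\}.
\end{equation}
In Example~\ref{space} the constraints involve only $\E g(X)$, so a constant weight
is optimal and $\CC_q(\Lambda)=\sup_\Lambda q^2/\abs{\wh\phi}^2$. Hence $\DD\le1$ and
\begin{equation}\label{spacecost}
\delta_n^2=\sup_\xi\,q_\xi^2\min\Big\{\rho_\xi^2,\frac{\se^2}{n\abs{\wh\phi_\xi}^2}\Big\}.
\end{equation}
This has the form familiar from optimal recovery under deterministic noise of size
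$\se/\sqrt n$ \cite{MM}.

Consider now the setting of \cite[Sec.~4.2]{MDHR}, where $G$ is the torus, $\hh=H^1$,
and $w_*$ lies in a ball of $H^2$, say $\rho_\ell=(1+\abs\ell)^{-2}$. In
Example~\ref{freq} take $p_\ell\simeq(1+\abs\ell)^{-\alpha}$ with $\alpha>1$. In
Example~\ref{space} take a narrow pulse, $a\le n^{-1/4}/4$, so that
$2/\pi\le\abs{\wh\phi_\ell}\le1$ for $\abs\ell\le n^{1/4}$. Insert
$q_\ell^2=\E\abs{\wh X_\ell}^2$, $q_\ell=1$ and $q_\ell=1+\abs\ell$ in
\eqref{freqcost} and \eqref{spacecost}. The critical frequency is of order
$n^{1/(5+\alpha)}$ in the first example and $n^{1/4}$ in the second, and the minimax
squared errors have the following orders.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccc}
 &\text{excess error}&\text{operator norm}&H^1\text{ norm}\\\hline
\text{frequency localization}&n^{-\frac{4+\alpha}{5+\alpha}}&n^{-\frac4{5+\alpha}}
 &n^{-\frac2{5+\alpha}}\\
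\text{space localization}&n^{-1}&n^{-1}&n^{-1/2}
\end{array}
\]
For the excess error and the squared $H^1$ error, the rates in \cite{MDHR} are
$n^{-5/6}$ and $n^{-1/3}$ in the first row (as $\alpha\to1$), and $n^{-4/5}$ and
$n^{-2/5}$ in the second (as $a\to0$). The former are thus optimal, and both of the
latter are improved. The comparison of upper bounds in \cite{MDHR} favors frequency
localization for prediction. In the minimax sense the order is the opposite.

The rate $1/n$ does not require deterministic amplitudes. Let $X=\sum_j\pm\phi_j$ be
a finite sum of arbitrary pulses with independent uniform signs. Then
$\E\abs{\wh X_\xi}^4\le3(\E\abs{\wh X_\xi}^2)^2$, so H\"older's inequality and
\eqref{chain} give $\DD\le3$. Nor does it require compactness. With $G=\R^d$,
\eqref{param} applies to learning the heat kernel from shifted pulses, a problem
treated numerically in \cite[Sec.~5.2]{MDHR}.

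\subsection{Discussion}
Square integrable noise has a finite amount of energy to distribute among the
frequencies of each output. If an input excites one frequency, all of this energy can
fall on it. If the input excites many frequencies, they share the energy, and the
total error need not grow with their number. The excitation dimension measures this
effect, which is absent for white noise.

The operator $\Sigma$ cannot detect it. The law in Theorem~\ref{ls} and the law in
Example~\ref{freq} with the same $p_\ell$ have the same $\Sigma$. The minimax excess
error is of order $1/n$ for the first and, by \eqref{freqcost}, of the order in
\eqref{old} for the second. So the prediction exponent of \cite{MDHR} is the best one
that can be stated in terms of $r$ and $b\in(1,\infty)$ alone, and any improvement
has to use more information on the inputs.

\section{Conclusion}\label{sec:end}
We determined the minimax error of learning a convolution operator for each input
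distribution, and showed that least squares does not always attain it. When $\mu$ is
unknown, our optimal estimator requires a compact group, a finite trace and the value
of $r$, and our bound loses a logarithm at $r=0$. We do not know whether these
restrictions can be removed. The constants in Theorem~\ref{minimax} also separate as
$\se/B\to0$, so the nearly noiseless regime needs a different analysis.

\appendix
\section{Proofs}\label{app}

\subsection{Functional tools}
The two lemmas below hold for every input law, and hence also for the empirical one.
The first is the usual duality between margins and convex hulls, see e.g.\ \cite{BB}.

\begin{lem}\label{dual}
Let $\emptyset\ne\Lambda\subset\{q>0\}$ and $h_\xi(x)=\abs{\wh x_\xi}/q_\xi$. Then
\begin{equation}\label{dualeq}
\CC_q(\Lambda)^{-1}=\inf_\nu\E\Big(\sum_\xi\nu_\xi h_\xi(X)\Big)^2,
\end{equation}
where $\nu$ runs over the finitely supported probability vectors on $\Lambda$. If
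$\CC_q(\Lambda)<\infty$, then \eqref{cost} has a unique minimizer $g\in L^2(\mu)$,
and $g\le\CC_q(\Lambda)\sup_{\xi\in\Lambda}\nor{h_\xi}_{L^\infty(\mu)}$. Moreover,
\begin{equation}\label{attain}
\se^2\,\CC_q(\Lambda(\delta_n))\le n\delta_n^2 .
\end{equation}
\end{lem}
For $\Lambda=\emptyset$ the cost is zero and the minimizer is $g=0$.
\begin{proof}
Let $h$ be the element of least norm in the closed convex hull of
$\{h_\xi\}_{\xi\in\Lambda}$ in the real space $L^2(\mu)$. The right side of
\eqref{dualeq} equals $\nor h^2$, and $0\le h\le\sup_\xi\nor{h_\xi}_\infty$. Every
feasible $g\in L^2(\mu)$ satisfies $1\le\langle g,h\rangle\le\nor g\nor h$, so
$\CC_q(\Lambda)\ge\nor h^{-2}$. If $h\ne0$, the projection inequality
$\langle h,h_\xi\rangle\ge\nor h^2$ shows that $g=h/\nor h^2$ is feasible. This
proves \eqref{dualeq} and the bound on $g$. Uniqueness follows from strict convexity.

By \eqref{dualeq}, the cost of a set is the supremum of the costs of its finite
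subsets. A finite subset of $\Lambda(\delta_n)$ lies in $\Lambda(\delta)$ for all
$\delta>\delta_n$ close enough to $\delta_n$. By monotonicity,
$\se^2\CC_q(\Lambda(\delta))\le n\delta^2$ for every $\delta>\delta_n$. Letting
$\delta\downarrow\delta_n$ gives \eqref{attain}.
\end{proof}

With $\vartheta$ as in Theorem~\ref{plugin}, set
\[
\ul=\kappa^2(\vartheta/n)^{\frac1{2r+1}}=\big(\se^2/(nR^2)\big)^{\frac1{2r+1}}.
\]

\begin{lem}\label{level}
Let $r+s>0$. Then $\la_n\le\kappa^2(\vartheta/n)^{1/(2r+2)}$. If $\sigma_\xi>\la_n$,
then $\la_n>0$ and
\begin{equation}\label{gap}
(\sigma_\xi/\la_n)^{2(r+s)}\le(\sigma_\xi/\ul)^{2r+1};
\qquad\text{in particular }\sigma_\xi>\ul .
\end{equation}
\end{lem}
\begin{proof}
Since $\kappa\,\E\abs{Z_\xi}\ge\sigma_\xi$, the constant $g=\kappa\la^{s-1}$ is
feasible in \eqref{Ds}. Thus $\DD_s(\la)\le\kappa^2\la^{2s-2}$, which gives the first
claim. If $\sigma_\xi>\la_n$, the Cauchy--Schwarz inequality in \eqref{Ds} gives
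$\DD_s(\la_n)\ge\sigma_\xi^{2s-1}$. Then \eqref{attain} yields
$\ul^{2r+1}\sigma_\xi^{2s-1}\le\la_n^{2(r+s)}$, which is \eqref{gap}.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{rates}]
The Cauchy--Schwarz inequality gives $\DD(\la)\ge1$. The weight
$g=\sup_{\sigma_\xi>\la}\abs{Z_\xi}/\sqrt{\sigma_\xi}$ is feasible for $\DD(\la)$, and
$g^2\le2\sup_\xi\abs{Z_\xi}^2/(\sigma_\xi+\la)\le2\kappa^2/\la$. These suprema are
lower semicontinuous in $X$, hence measurable. The constant weight
$\sup_{\sigma_\xi>\la}\sqrt{\sigma_\xi}/\E\abs{Z_\xi}$ is also feasible. If $g$ is
feasible for $\DD(\la)$, then $\la^{s-1/2}g$ is feasible for $\DD_s(\la)$. This proves
\eqref{chain}. Bounding the supremum by the sum gives $\LL\le\mathcal N$.

If $\DD(\la)\lesssim\la^{-\gamma}$, then $\DD_s(\la)\lesssim\la^{2s-1-\gamma}$. Hence
$\la_n\lesssim n^{-1/(2r+1+\gamma)}$, which is \eqref{new}. Now let $s=1/2$. By
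Lemma~\ref{level} and \eqref{attain}, we have $0<\la_n\to0$ and
$\se^2\DD(\la_n)\le nR^2\la_n^{2r+1}=n\delta_n^2$. If $\DD(\la)\gtrsim\la^{-\gamma}$,
this gives $\la_n\gtrsim n^{-1/(2r+1+\gamma)}$. If $n\delta_n^2$ is bounded, it shows
that the nonincreasing function $\DD$ is bounded.
\end{proof}

\subsection{Probabilistic tools}
The next lemma compares the empirical and population versions of \eqref{Ds}. Only the
optimal population weight has to be controlled, so no bound uniform over weights is
needed.

\begin{lem}\label{event}
Under the assumptions of Theorem~\ref{plugin}, let $g$ attain $D=\DD_s(\la_n)$. With
probability at least $1-e^{-\tau}$, the inputs satisfy
\begin{enumerate}
\item[(i)] $\wt\sigma_\xi<\max\{4\sigma_\xi,\ul\}$ for all $\xi$;
\item[(ii)] $\wt\sigma_\xi\ge\sigma_\xi/2$ whenever $\sigma_\xi>\ul$;
\item[(iii)] $\frac1n\sum_ig(X_i)\abs{Z_{i,\xi}}\ge\sigma_\xi^s/2$ whenever
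$\sigma_\xi>\la_n$;
\item[(iv)] $\frac1n\sum_ig(X_i)^2\le4D$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $n\ge\vartheta$, we have
$n\ul/\kappa^2\ge n(\vartheta/n)^{1/(r+1)}=A_n\ge8$. Apply Lemma~\ref{scalar} to
$\abs{Z_\xi}^2\in[0,\kappa^2]$, whose second moment is at most $\kappa^2\sigma_\xi$.
At a given $\xi$, (i) fails with probability at most $4(\sigma_\xi/\ul)e^{-A_n/8}$,
and (ii) with probability at most $e^{-A_n/8}$.

If $\{\sigma>\la_n\}$ is empty, then $g=0$ and (iii), (iv) are trivial. Otherwise
\eqref{attain} and Lemma~\ref{level} give
\[
\frac{n\la_n^{2s}}{\kappa^2D}\ge\frac{\se^2}{\kappa^2R^2\la_n^{2r}}
=\vartheta\Big(\frac{\kappa^2}{\la_n}\Big)^{2r}\ge A_n .
\]
For $\sigma_\xi>\la_n$, the variable $g(X)\abs{Z_\xi}$ has mean at least
$\sigma_\xi^s\ge\la_n^s$ and second moment at most $\kappa^2D$. So (iii) fails at $\xi$
with probability at most $e^{-A_n/8}$. By Lemma~\ref{dual},
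$g^2\le D^2\kappa^2\la_n^{-2s}$. Lemma~\ref{scalar} with $t=4D$ then shows that (iv)
fails with probability at most $e^{-4A_n/3}$.

By \eqref{gap}, each of (ii) and (iii) involves at most $\Tr\Sigma/\ul$ frequencies.
The total failure probability is therefore at most $(1+6\Tr\Sigma/\ul)e^{-A_n/8}$.
This is at most $e^{-\tau}$, by \eqref{n0} and $\ul\ge8\kappa^2/n$.
\end{proof}

For ridge regression we work one frequency at a time and leave out one observation.
Leave-one-out arguments for ridge regression in expectation appear in \cite{MR}.

\begin{lem}\label{loo}
Let $\tau\ge1$, $\la\ge8\kappa^2\tau/n$ and $\psi(t)=t^2\mathbf 1_{\{t>2\}}$. For all
$\xi$ and $i$, the variable
\[
T_\xi^{(i)}=\frac{\sigma_\xi+\la}{\frac1n\sum_{j\ne i}\abs{Z_{j,\xi}}^2+\la}
\]
satisfies $\E\psi(T_\xi^{(i)})\le4e^{-\tau}$.
\end{lem}
\begin{proof}
Set $x=\sigma_\xi/\la$. Since $T_\xi^{(i)}\le1+x$, we may assume $x>1$. If
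$T_\xi^{(i)}>2$, then $\wt\sigma_\xi<(\sigma_\xi-\la)/2+\kappa^2/n\le\sigma_\xi/2$. By
Lemma~\ref{scalar}, this has probability at most
$e^{-n\sigma_\xi/(8\kappa^2)}\le e^{-\tau x}$. Finally, $(1+x)^2e^{-\tau x}$ is
decreasing on $[1,\infty)$ and equals $4e^{-\tau}$ at $x=1$.
\end{proof}

\subsection{Error decompositions}
\begin{proof}[Proof of Thm.~\ref{minimax}(a)]
Write $\Lambda=\Lambda(\delta_n)$. Outside $\Lambda$ we have $q\rho\le\delta_n$, so
$\int_{\Lambda^c}q^2\abs{\wh w_*}^2\le\delta_n^2$. If $\Lambda\neq\emptyset$, then
$\delta_n>0$ by \eqref{dualeq} and \eqref{attain}. The denominator in \eqref{oracle}
is at least $q_\xi>\delta_n/\sup\rho$, so $w_n^\mu\in L^2$. Since
\[
\overline{\sgn\wh X_\xi}\;\wh Y_\xi
=\abs{\wh X_\xi}\,(\wh w_*)_\xi+\overline{\sgn\wh X_\xi}\;\wh\eps_\xi ,
\]
for a.e.\ $\xi\in\Lambda$ the estimate \eqref{oracle} is an average of $n$ independent
unbiased terms. Its variance is at most $\E[g(X)^2\abs{\wh Y_\xi}^2]/(nq_\xi^2)$. By
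the theorems of Fubini and Plancherel,
\[
\E\int_\Lambda q^2\abs{\F(w_n^\mu-w_*)}^2\le\frac1n\E\big[g(X)^2\nor Y_2^2\big]
\le\frac{B^2+\se^2}n\,\CC_q(\Lambda),
\]
where we used $\nor{X*w_*}_2\le D_X\nor{w_*}_2\le B$. Now apply \eqref{attain}.
\end{proof}

In the next two proofs, $u=\wh K^{-1/2}\wh w_*$, with $u=0$ on $\{\wh K=0\}$. Then
$\wh Y=Zu+\wh\eps$, and \eqref{source} says that $u=\sigma^ru_0$ with
$\nor{u_0}_2\le R$.

\begin{proof}[Proof of Thm.~\ref{plugin}]
We condition on inputs that satisfy Lemma~\ref{event}. Set
$c=\max\{4,8^{1/(r+s)}\}$, so that $8\le c^{r+s}\le8\cdot4^r$. By Lemma~\ref{level} for
the empirical law, $\wt\sigma>\ul$ on $\wt\Lambda$.

\emph{The empirical level and cost.} Suppose that
$\wt\sigma_\xi>\max\{4\la_n,\ul\}$. By (i), $\wt\sigma_\xi<4\sigma_\xi$, and hence
$\sigma_\xi>\la_n$. By (iii),
$\frac1n\sum_i4g(X_i)\abs{Z_{i,\xi}}\ge2\sigma_\xi^s\ge\wt\sigma_\xi^s$. So the weights
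$4g(X_i)$ meet the empirical constraints at all such $\xi$. By (iv) and
\eqref{attain}, their cost is at most $64D\le64n\delta_n^2/\se^2$. Since
$c^{2(r+s)}\ge64$, it follows that
\begin{equation}\label{tl}
\wt\la\le\max\{c\la_n,\ul\}.
\end{equation}
We also have
\begin{equation}\label{tD}
\se^2\,\wt\DD_s(\wt\la)\le c^{2(r+s)}n\delta_n^2 .
\end{equation}
Indeed, if $\wt\la\le4\la_n$, this follows from \eqref{attain} for the empirical law.
Otherwise $\wt\sigma>\max\{4\la_n,\ul\}$ on $\wt\Lambda$, and the weights $4g(X_i)$
are feasible.

\emph{Bias.} We claim that
$R\sigma_\xi^{r+s}\le2^{r+1/2}c^{r+s}\delta_n$ for all $\xi\notin\wt\Lambda$. This is
clear if $\sigma_\xi\le2c\la_n$. Otherwise $\sigma_\xi>\ul$ by \eqref{gap}, and (ii)
gives $\sigma_\xi\le2\wt\sigma_\xi\le2\wt\la$. Then \eqref{tl} forces
$\sigma_\xi\le2\ul$, and \eqref{gap} gives $(\sigma_\xi/\la_n)^{r+s}\le2^{r+1/2}$. This
proves the claim, and therefore
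\[
\Big(\sum_{\xi\notin\wt\Lambda}\sigma_\xi^{2s}\abs{u_\xi}^2\Big)^{1/2}
\le8\sqrt2\cdot8^r\delta_n .
\]

\emph{Noise.} On $\wt\Lambda$ we have $\sigma_\xi\le2\wt\sigma_\xi$. This follows from
(ii) if $\sigma_\xi>\ul$, and from $\wt\sigma_\xi>\ul$ otherwise. Hence
$m_\xi:=\frac1n\sum_i\wt g_i\abs{Z_{i,\xi}}\ge\wt\sigma_\xi^s\ge\sigma_\xi^s/\sqrt2$. By
\eqref{emp}, the restriction of $\sigma^s\wh K^{-1/2}\F(\wt w_n-w_*)$ to $\wt\Lambda$
equals $\sum_iW_i$, where
\[
W_{i,\xi}=\frac{\wt g_i\,\sigma_\xi^s}{n\,m_\xi}\,
\overline{\sgn\wh X_{i,\xi}}\;\wh\eps_{i,\xi},\qquad
\nor{W_i}_2\le\frac{\sqrt2\,\wt g_i}n\nor{\eps_i}_2 .
\]
Given the inputs, the $W_i$ are independent and centered. Set
$V^2=2n^{-2}\sum_i\wt g_i^2=2\wt\DD_s(\wt\la)/n$. By \eqref{noise},
Theorem~\ref{bern} applies conditionally, with $Q=\se V$ and $L=M_\eps V$. With
conditional probability at least $1-2e^{-\tau}$,
\[
\Big\lVert\sum_iW_i\Big\rVert_2\le\se V\big(\sqrt{2\tau}+2\tau M_\eps/\se\big).
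\]
By \eqref{tD}, $\se V\le8\sqrt2\cdot4^r\delta_n$. We add the bias and use $\tau\ge1$
and $8\sqrt2(1+\sqrt2)<28$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{ridge}]
Define the following functions on $\wh G$:
\[
T=\frac{\sigma+\la}{\wt\sigma+\la},\qquad
W_i=\frac{\overline{Z_i}\,\wh\eps_i}{\sqrt{\sigma+\la}},\qquad
\beta=\frac{\la\sigma^su}{\sigma+\la},\qquad
F=\frac{\sigma^s}{\sqrt{\sigma+\la}}\cdot\frac1n\sum_iW_i-\beta .
\]
By \eqref{rr}, and with $\psi$ as in Lemma~\ref{loo},
\begin{equation}\label{split}
\nor{\Sigma^s(w_n^\la-w_*)}_\hh=\nor{TF}_2\le
2\nor F_2+\Big(\int\psi(T)\abs F^2\Big)^{1/2}.
\end{equation}
Since $r+s\le1$ and $s\le1/2$, we have $\nor\beta_2\le R\la^{r+s}$ and
$\sigma^s/\sqrt{\sigma+\la}\le\la^{s-1/2}$.

We have $\nor{W_i}_2^2\le\nor{\eps_i}_2^2\sup_\xi\abs{Z_{i,\xi}}^2/(\sigma_\xi+\la)$,
and the supremum is at most $\kappa^2/\la$. So \eqref{noise} gives
\begin{equation}\label{mom}
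\E\nor{W_i}_2^m\le\frac{m!}2\Big(\frac{M_\eps\kappa}{\sqrt\la}\Big)^{m-2}
\se^2\LL(\la),\qquad m\ge2 .
\end{equation}
If $\eps$ is independent of $X$, then
$\E[\nor{W_i}_2^2\mid\eps_i]=\int\frac{\sigma}{\sigma+\la}\abs{\wh\eps_i}^2
\le\nor{\eps_i}_2^2$. Hence
$\E\nor{W_i}_2^m\le(\kappa/\sqrt\la)^{m-2}\E\nor{\eps_i}_2^m$, and \eqref{mom} holds
with $1$ in place of $\LL(\la)$. The rest of the proof uses $\LL$ only through
\eqref{mom}.

By Theorem~\ref{bern} and $\kappa^2/\la\le n/(8\tau)$, with probability at least
$1-2e^{-\tau}$,
\[
\nor F_2\le R\la^{r+s}+\la^{s-\frac12}
\big(\se\sqrt{2\LL(\la)}+M_\eps/\sqrt2\big)\sqrt{\tau/n}.
\]
For the last term in \eqref{split}, note that $T$ depends only on the inputs, given
which the $W_i$ are independent and centered. So, for a.e.\ $\xi$,
\[
\E[\psi(T_\xi)\abs{F_\xi}^2]\le\abs{\beta_\xi}^2\,\E\psi(T_\xi)
+\frac{\la^{2s-1}}{n^2}\sum_i\E[\psi(T_\xi)\abs{W_{i,\xi}}^2].
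\]
Now $\psi(T_\xi)\le\psi(T_\xi^{(i)})$, and $T_\xi^{(i)}$ is independent of $W_i$.
Lemma~\ref{loo} and \eqref{mom} with $m=2$ give
\[
\E\int\psi(T)\abs F^2\le4e^{-\tau}
\big(R^2\la^{2(r+s)}+\la^{2s-1}\se^2\LL(\la)/n\big).
\]
By Markov's inequality, the last term in \eqref{split} is at most
$2R\la^{r+s}+2\la^{s-1/2}\se\sqrt{\LL(\la)/n}$ with probability at least
$1-e^{-\tau}$. The claim follows, since $2\sqrt2+2<5$.
\end{proof}

\subsection{Lower bounds}
Both proofs use Assouad's method and the following observation. Let $\eta_j$ be
independent real standard Gaussian variables, independent of $X$. Suppose that
\begin{equation}\label{gauss}
\eps=\se\sum_j\sqrt{a_j(X)}\;\eta_j\,\chi_j(X),\qquad a_j\ge0,\quad\sum_ja_j\le1,
\end{equation}
where the $\chi_j(X)$ with $a_j(X)>0$ are orthonormal. By Jensen's inequality,
$\E[\nor\eps_2^m\mid X]\le\se^m\E\abs{\eta_1}^m\le\se^m\,m!/2$. So \eqref{noise} holds
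with $M_\eps=\se$.

\begin{proof}[Proof of Thm.~\ref{minimax}(b)]
We may assume $\delta_n>0$. Set $\delta=\sqrt{16/17}\,\delta_n$, so that
$\se^2\CC_q(\Lambda(\delta))>n\delta^2$. By \eqref{dualeq} there are distinct
$\xi_1,\dots,\xi_k\in\Lambda(\delta)$ and weights $\nu_j>0$ with sum one such that
$\E(\sum_j\nu_jh_{\xi_j}(X))^2<\se^2/(n\delta^2)$.

\emph{Kernels.} Choose disjoint compact neighborhoods $U_j$ of the $\xi_j$ in the open
set $\Lambda(\delta)$, with Haar measures $\abs{U_j}$. Define
\[
\wh\phi_j=\frac{\mathbf 1_{U_j}}{q\,\abs{U_j}^{1/2}},\qquad
J_j(x)=\nor{x*\phi_j}_2,\qquad h=\sum_j\nu_jJ_j .
\]
If $G$ is compact, take $U_j=\{\xi_j\}$, so that $J_j=h_{\xi_j}$. Otherwise $J_j(x)^2$
is the average over $U_j$ of the continuous function $\abs{\wh x}^2/q^2$. Hence
$J_j(X)\le B/\delta$, and $J_j(X)\to h_{\xi_j}(X)$ along a sequence of neighborhoods
shrinking to $\xi_j$. By dominated convergence, in both cases we can arrange that
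\begin{equation}\label{hsmall}
n\delta^2\,\E h(X)^2\le\se^2 .
\end{equation}
For $\omega\in\{\pm1\}^k$ let $w_\omega=\frac\delta2\sum_j\omega_j\sqrt{\nu_j}\,\phi_j$.
Since $q\rho>\delta$ on each $U_j$, we have $w_\omega\in\mathcal W_\rho$.

\emph{Noise.} Take \eqref{gauss} with $a_j=\nu_jJ_j/h$ and
$\chi_j(x)=x*\phi_j/J_j(x)$, omitting the indices with $J_j(X)=0$. The $\chi_j$ have
disjoint Fourier supports, so they are orthonormal. If $w_*=w_\omega$, then
$Y=\sum_jy_j\chi_j(X)$. Given $X$, the $y_j$ are independent Gaussian variables with
mean $\frac\delta2\omega_j\sqrt{\nu_j}J_j$ and variance $\se^2\nu_jJ_j/h$. The
Kullback--Leibler divergence between the laws of two samples that differ only in
$\omega_j$ is therefore
\[
K_j=\frac{n\delta^2}{2\se^2}\,\E[J_j(X)h(X)].
\]
By \eqref{hsmall}, $\sum_j\nu_jK_j\le1/2$.

\emph{Reduction to testing.} Given an estimator $w_n$, let $\omega_j'\in\{\pm1\}$ be
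the sign of $\operatorname{Re}\int_{U_j}q\,\wh w_n$, with ties set to $+1$. Put
$H=\sum_j\nu_j\mathbf 1_{\{\omega_j'\ne\omega_j\}}$. The functions $q\wh\phi_j$ are
orthonormal, so Bessel's inequality gives
$\nor{w_n-w_\omega}_{(q)}^2\ge\delta^2H/4$. For uniformly distributed $\omega$,
Lemma~\ref{assouad} and Jensen's inequality give
\[
\E H\ge\frac12\Big(1-\Big(\frac12\sum_j\nu_jK_j\Big)^{1/2}\Big)\ge\frac14 .
\]
As $H\le1$, also $\PP[H\ge1/8]\ge1/7$. Both claims follow, since
$\delta^2/16=\delta_n^2/17$ and $\delta^2/32\ge\delta_n^2/36$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{ls}]
We have $\nor X_1\le\nor X_2=1$, $\sigma_\ell=p_\ell$ for $\ell\ge1$, and
$\sigma_\ell=0$ otherwise. The weight $g=2\cdot\mathbf 1_{\{X=f\}}$ satisfies
$\E[g\abs{\wh X_\ell}]=\sqrt{p_\ell}$ and $\E g^2=2$. So $\DD\le2$.

Take $\wh\eps_\ell=\se\eta_\ell\wh X_\ell$, which is of the form \eqref{gauss}. Set
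\[
d=\lfloor c_0n^{\frac1{1+b(2r+1)}}\rfloor,\qquad
t_\ell=\frac{\se}{8\sqrt{np_\ell}},\qquad
w_\omega=\sum_{\ell=1}^d\omega_\ell t_\ell e_\ell\quad(\omega\in\{\pm1\}^d).
\]
For $c_0>0$ small enough, independently of $n$, we have
$\sum_{\ell\le d}t_\ell^2p_\ell^{-2r}\le\se^2d\,p_d^{-2r-1}/(64n)\le R^2$. So $w_\omega$
satisfies \eqref{source}. For large $n$ we also have $d\ge1$ and $np_d\ge16$.

Let $N_0$ and $N_\ell$ count the inputs equal to $f$ and to $e_\ell$. Given the
inputs, the $S_\ell$ are independent real Gaussian variables. For $1\le\ell\le d$, the
mean is $\omega_\ell t_\ell(N_0p_\ell+N_\ell)$ and the variance is
$\se^2(N_0p_\ell^2+N_\ell)$. The laws of the other $S_\ell$ do not depend on $\omega$.
For $\ell\le d$, Chebyshev's inequality shows that the event
$np_\ell/4\le N_\ell\le np_\ell$ has probability at least $1-8/(np_\ell)\ge1/2$. On
this event, changing $\omega_\ell$ changes the conditional law of $S$ by a divergence
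of at most
\[
\frac{2t_\ell^2(2np_\ell)^2}{\se^2\,np_\ell/4}=\frac12 .
\]
Let $\omega$ be uniform and let $\omega_\ell'\in\{\pm1\}$ be the sign of
$\operatorname{Re}(\F w_n)_\ell$. Since $w_n$ depends on the outputs only through $S$,
Lemma~\ref{assouad}, applied given the inputs, yields
$\PP[\omega_\ell'\ne\omega_\ell]\ge\frac12\cdot\frac14$.

The squared error is at least
$H=\sum_{\ell\le d}p_\ell^{2s}t_\ell^2\mathbf 1_{\{\omega_\ell'\ne\omega_\ell\}}$. With
$\Delta=\sum_{\ell\le d}p_\ell^{2s}t_\ell^2$, we have $H\le\Delta$ and
$\E H\ge\Delta/8$, so $\PP[H\ge\Delta/16]\ge1/15$. Finally,
\[
\Delta=\frac{\se^2}{64n}\sum_{\ell\le d}p_\ell^{2s-1}\simeq\frac{d^{1+b(1-2s)}}n
\simeq n^{-\frac{2(r+s)}{2r+1+1/b}}.\qedhere
\]
\end{proof}

\subsection{Technical results}
We collect the standard inequalities used above.

\begin{lem}\label{scalar}
Let $\overline V$ be the average of $n$ independent copies of a variable
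$V\in[0,L]$ with mean $m>0$. Then
$\PP[\overline V\le m/2]\le\exp(-nm^2/(8\,\E V^2))$. If $t\ge4m$ and $nt\ge L$, then
$\PP[\overline V\ge t]\le(4m/t)\,e^{-nt/(3L)}$.
\end{lem}
\begin{proof}
We use Chernoff's method. The first bound follows from
$\E e^{-\theta V}\le\exp(-\theta m+\theta^2\E V^2/2)$ with $\theta=m/(2\E V^2)$. Next,
$\E e^{\theta V/L}\le\exp(me^\theta/L)$ with $e^\theta=t/m$ gives
$\PP[\overline V\ge t]\le(em/t)^{nt/L}\le(4m/t)(e/4)^{nt/L}$, and $e/4<e^{-1/3}$.
\end{proof}

\begin{thm}[\cite{PS}; see also {\cite[Thm.~3.3.4]{Yur}}]\label{bern}
Let $W_1,\dots,W_n$ be independent centered random variables in a separable Hilbert
space, with $\sum_i\E\nor{W_i}^m\le\frac{m!}2Q^2L^{m-2}$ for all integers $m\ge2$.
Then, for $t>0$,
\[
\PP\Big[\Big\lVert\sum_iW_i\Big\rVert>t\Big]\le2\exp\Big(-\frac{t^2}{2(Q^2+Lt)}\Big).
\]
In particular, $\nor{\sum_iW_i}\le Q\sqrt{2\tau}+2L\tau$ with probability at least
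$1-2e^{-\tau}$.
\end{thm}

\begin{lem}[Assouad; see {\cite[Ch.~2]{Tsy}}]\label{assouad}
Let $\omega$ be uniform on $\{\pm1\}^k$, and let the observation have law $P_\omega$.
Suppose that $\mathrm{KL}(P_\omega,P_{\bar\omega})\le K_j$ whenever $\omega$ and
$\bar\omega$ differ only in coordinate $j$. Then every $\{\pm1\}$-valued function
$\omega_j'$ of the observation satisfies
$\PP[\omega_j'\ne\omega_j]\ge\frac12(1-\sqrt{K_j/2})$.
\end{lem}
\begin{proof}
Condition on the other coordinates. A test between two laws at total variation
distance $t$ has average error at least $(1-t)/2$, and $t\le\sqrt{K_j/2}$ by Pinsker's
inequality.
\end{proof}

\end{document}
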